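\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\fm}{\mathfrak m}
\newcommand{\vt}{\vartheta}
\newcommand{\e}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

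\begin{document}

\title{\bf How Many State Variables Does a Kyle-Back Equilibrium Price Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the continuous time Kyle-Back model with a convex trading cost, in the weak formulation of Qiao and Zhang. We ask how many factors are needed to write an equilibrium price as a function of a diffusion driven by the total order, with Lipschitz or smooth coefficients. The asset value is bounded, and the cost is time independent and minimal at zero. Its Hamiltonian $H$ has a bounded Lipschitz derivative, and is analytic with $H''>0$ on the range of possible mispricings. When the asset has infinitely many values, we show that an equilibrium with finitely many factors exists if and only if $H$ is quadratic on that range, the known case in which one factor suffices. When it has $N$ values and $H'''$ does not vanish at negative mispricings, every equilibrium needs exactly $N-1$ factors near the terminal time, and its price is not Markovian if $N\ge3$. The lower bounds come from a density theorem for the price, Kyle's lambda and the price impacts of higher order. They apply to every equilibrium over every time duration. When the duration is small, we also prove existence and uniqueness, without requiring the asset value to be discrete.
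\end{abstract}

\noindent{\bf Keywords.} Kyle-Back model, trading cost, forward backward SDE, finite dimensional realization, H\"ormander condition

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91G15, 91A27, 60H10, 60H07

\section{Introduction}

In the model of Kyle \cite{Kyle} and Back \cite{Back}, an insider who knows the value $V$ of an asset hides her orders among those of noise traders. A market maker sees only the total order, and quotes the conditional mean of $V$. His belief is a probability measure, but the classical equilibria summarize it by one number. In \cite{Back} the price is a function of time and the current total order. Later works replace the total order by a weighted version of it, see Cho \cite{Cho}, \c{C}etin-Danilova \cite{CD} and Bose-Ekren \cite{BE}. When the insider pays a quadratic cost for her trading rate, \c{C}etin \cite{Cetin} constructed an equilibrium in which the current total order is again sufficient, and Acciaio-\c{C}etin \cite{AC} related it to Schr\"odinger bridges. For other penalties we refer to Qiao-Xia \cite{QX} and, in one period, to Carr\'e-Collin-Dufresne-Gabriel \cite{CCG}.

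Qiao-Zhang \cite{QZ} allow a general cost and impose no form on the price. When $V$ takes $N$ values, they characterize the equilibria by a forward backward SDE (FBSDE) whose forward component is the whole belief, and they solve it for small time durations. They observe that the price is Markovian if $N=2$, and argue heuristically that it typically is not if $N\ge3$; see Remark 4.5 and the Appendix there. Even if this is granted, a second state variable might repair the Markov property. The belief is, after all, driven by a single Brownian motion. This leads to our question: \emph{how many state variables does the price need, and for which costs is the number finite?}

We work with a bounded $V$ and a time independent cost, minimal at zero. Its Hamiltonian $H$ satisfies the standing assumption of \cite{QZ}, and is analytic with $H''>0$ near $[-D,D]$, where $D$ is the diameter of the support of $V$ (Assumption \ref{assum}). A factor model is a finite dimensional SDE driven by the total order, of whose solution the price is a function. Its coefficients may be Lipschitz or smooth, and may blow up at the terminal time $T$ (Definition \ref{defn-factor}).

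Our main result classifies the costs. If $V$ has infinitely many values, then an equilibrium with a factor model exists if and only if $H$ is quadratic on $[-D,D]$ (Corollary \ref{cor-dich}). Thus \c{C}etin's equilibrium is isolated: an arbitrarily small quartic correction to the cost changes the number of factors from one to infinity. If $V$ has $N$ values and $H$ is not quadratic, the least number of factors near $T$ lies between $N-\max(1,q)$ and $N-1$. Here $q$ is at most the number of zeros of $H'''$ in $[-D,0)$ (Theorem \ref{thm-factor}). For the example in \cite{QZ} we have $q=0$. In that example no compression of the belief is possible, and the price is non-Markovian for every prior with $N\ge3$. This proves the prediction of \cite{QZ} there, with no exceptional priors.

The lower bounds follow from a statement about the price alone. Kyle's lambda is the response of the price to the order flow. It responds to the order flow in turn, and so on. We show that, for a non-quadratic $H$, the first $n$ of these quantities, starting with the price, have a joint density at time $T$. This holds for all $n$ when the support is infinite, and for $n\le N-\max(1,q)$ otherwise (Theorem \ref{thm-density}). The proof takes place near $T$, so it covers every equilibrium for every $T$. It requires a smooth decoupling field for the FBSDE, which we construct for any compactly supported prior. As a by-product, under our assumption, the small time wellposedness of \cite{QZ} extends beyond discrete priors (Theorem \ref{thm-local}).

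The use of Lie brackets to rule out finite dimensional descriptions is classical. It appears in filtering, see Hazewinkel-Marcus \cite{HM}, Chaleyat-Maurel-Michel \cite{CM} and Ocone \cite{Ocone}, and in realization theory, see Fliess \cite{Fliess}. For interest rate models see Bj\"ork-Svensson \cite{BS}, Filipovi\'c-Teichmann \cite{FT} and Baudoin-Teichmann \cite{BT}. In those works the vector fields are data. Here they are determined by the equilibrium and are not explicit. Our contribution is to extract enough brackets from their Taylor expansion at $T$, by sending the belief to an extreme point or the insider's type to complex infinity. We know of no earlier result of this kind for Kyle-Back models.

Section \ref{sect-model} describes the model and defines factor models. Section \ref{sect-local} identifies all equilibria near the terminal time, and Section \ref{sect-Lie} computes the brackets. The density theorem is proved in Section \ref{sect-density}, and the factors are counted in Section \ref{sect-factor}. Two technical proofs are postponed to the Appendix.

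\section{The Kyle-Back model}\label{sect-model}

\subsection{The weak formulation}

We follow \cite{QZ}. The total order $B$ is the canonical process on $[0,T]$. It is a Brownian motion under the reference measure $\PP$, with augmented filtration $(\cF_t)$. The law $\mu$ of $V$ has compact support $K$, with $N\in\{2,3,\dots,\infty\}$ points. Let $I=[\underline v,\bar v]$ be the convex hull of $K$, and $D:=\bar v-\underline v$. The cost $f:\R\to(-\infty,\infty]$ is convex and lower semicontinuous, and
\[
H(z):=\sup_{\theta\in\R}\,[z\theta-f(\theta)],\qquad h:=H'.
\]
The following is in force throughout the paper.

\begin{assum}\label{assum}
(i) $H$ is finite and differentiable, $h$ is bounded and Lipschitz continuous, and $h(0)=0$.

(ii) On some open interval containing $[-D,D]$, $H$ is real analytic and $H''>0$.
\end{assum}

Part (i) is Assumption 3.1 of \cite{QZ} for a time independent cost that is minimal at $0$. We call $H$ \emph{quadratic} if $H'''\equiv0$ on $[-D,D]$.

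For a bounded progressively measurable trading rate $\theta'$, let
\[
M^{\theta'}_t:=\exp\Big(\int_0^t\theta'_sdB_s-\frac12\int_0^t|\theta'_s|^2ds\Big),\qquad d\PP^{\theta'}:=M^{\theta'}_Td\PP .
\]
Given a price process $P$, the insider of type $v$ maximizes
\[
J(P;v,\theta'):=\E^{\PP^{\theta'}}\int_0^T\big[(v-P_t)\theta'_t-f(\theta'_t)\big]dt .
\]
A strategy is a jointly measurable family $\theta=(\theta^v)_{v\in K}$ of such rates. It induces the joint law $\PP^\theta:=\mu(dv)\PP^{\theta^v}$ of $(V,B)$, and the belief and price
\[
X^\theta_t(dv):=\frac{M^{\theta^v}_t\mu(dv)}{\int M^{\theta^{v'}}_t\mu(dv')},\qquad P^\theta_t:=\int v\,X^\theta_t(dv).
\]

\begin{defn}
A pair $(P,\theta)$ is an equilibrium if $P=P^\theta$ and, for each $v\in K$, $\theta^v$ maximizes $J(P;v,\cdot)$.
\end{defn}

For bounded $P$ and $v\in I$, let $(Y^v,Z^v)$ solve the Lipschitz BSDE
\begin{equation}\label{BSDE}
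Y^v_t=\int_t^TH(\zeta^v_s)ds-\int_t^TZ^v_sdB_s,\qquad \zeta^v:=v-P+Z^v .
\end{equation}
Then $Y^v_0-J(P;v,\theta')=\E^{\PP^{\theta'}}\int_0^T[H(\zeta^v_t)-\zeta^v_t\theta'_t+f(\theta'_t)]dt$. So, as in \cite[Section 3]{QZ}, the optimal rate is unique and equals $h(\zeta^v)$.

\subsection{Factor models}

\begin{defn}\label{defn-factor}
A price $P$ has a \emph{$d$-factor model} if, for some $t_1<T$, there is an adapted $\R^d$-valued process $\Gamma$ such that
\[
d\Gamma_t=b(t,\Gamma_t)dt+w(t,\Gamma_t)dB_t,\qquad P_t=g(t,\Gamma_t),\qquad t_1\le t<T,
\]
where the Borel functions $b,w,g$ satisfy one of the following:

(a) they are Lipschitz continuous in $\gamma$ and bounded at $\gamma=0$, uniformly for $t$ in compact subsets of $[t_1,T)$;

(b) they are $C^\infty$ on $[t_1,T)\times\R^d$.
\end{defn}

Some regularity is needed here, since any belief can be encoded measurably in one real number. Nothing is required as $t\uparrow T$, and no growth condition is imposed in (b).

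If $N<\infty$, we put
\[
q:=\#\{v\in K\setminus\{\bar v\}:H'''(v-\bar v)=0\},\qquad N_*:=N-\max(1,q).
\]
If $N=\infty$, we put $N_*:=\infty$. For a non-quadratic $H$, the number $q$ is bounded by the finite number of zeros of $H'''$ in $[-D,0)$.

\section{Equilibria near the terminal time}\label{sect-local}

Our state variable is the log likelihood $\ell$, viewed as an element of the Hilbert space $E:=H^1(I)$. Recall that $E$ is closed under products and embeds in $C(I)$. We write $v$ also for the identity function on $I$. Let $\av{\cdot}$, $\Cov$ and $\Var$ refer to the probability measure proportional to $e^{\ell(v)}\mu(dv)$, and set $P(\ell):=\av v$. The derivatives of $P$ are joint cumulants, so they are all bounded. We denote by $\nabla$ the derivative in $\ell$, and by $C^\infty_b$ the smooth maps that are bounded together with each of their derivatives.

\begin{prop}\label{prop-field}
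There exist $\delta>0$, depending only on $H$ and $I$, and $u,z\in C_b^\infty([T-\delta,T]\times E;E)$ with the following properties. The function $\zeta:=v-P+z$ takes its values in a compact subset of the interval in Assumption \ref{assum} (ii). With
\[
\vt:=h(\zeta),\qquad AF:=\nabla F\cdot\vt,\qquad LF:=\pa_tF+\tfrac12\nabla^2F[\vt,\vt]-\tfrac12\nabla F\cdot\vt^2,
\]
we have
\begin{equation}\label{master}
Lu+H(\zeta)=0,\qquad Au=z,\qquad u(T,\cdot)=0 .
\end{equation}
Moreover, $u$ and $z$ do not change when a function that is constant on $K$ is added to $\ell$.
\end{prop}

The proof is in the Appendix. Equation \eqref{master} is a master equation of the type suggested in \cite[Remark 4.3]{QZ}, and its diffusion coefficient depends on $\nabla u$. See Mou-Zhang-Zhou \cite{MZZ} for local wellposedness of master equations in mean field games.

\begin{thm}\label{thm-local}
After decreasing $\delta$, in a way that depends only on $H$ and $I$, the following holds with $t_0:=(T-\delta)^+$. For every equilibrium $(P,\theta)$ there is an $E$-valued process $\ell$ such that, on $[t_0,T]$,
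\begin{equation}\label{SDE}
d\ell_t=\vt(t,\ell_t)dB_t-\tfrac12\vt(t,\ell_t)^2dt,\qquad P_t=P(\ell_t),
\end{equation}
and $\ell_t(v)=\log M^{\theta^v}_t$ for $v\in K$. If $T\le\delta$, there is exactly one equilibrium.
\end{thm}

\begin{proof}
Extend $\theta$ to $v\in I$ by $\theta^v:=h(\zeta^v)$. By the stability of \eqref{BSDE}, the map $v\mapsto\log M^{\theta^v}_{t_0}$ is Lipschitz from $I$ to $L^2(\PP)$. It therefore has a version $\ell_{t_0}\in L^2(\PP;E)$. Solve the SDE in \eqref{SDE} from this initial value. Put $(\tilde P_t,\tilde\theta^v_t):=(P(\ell_t),\vt(t,\ell_t)(v))$ on $[t_0,T]$, and $(\tilde P,\tilde\theta):=(P,\theta)$ before $t_0$. Then $\tilde P=P^{\tilde\theta}$. By It\^o's formula and \eqref{master}, $(\tilde Y^v_t,\tilde Z^v_t):=(u,z)(t,\ell_t)(v)$ solves \eqref{BSDE} on $[t_0,T]$ for the price $\tilde P$.

Let $\Delta P:=P-\tilde P$, and similarly for the other processes. Under $\PP^{\theta^v}$, the pair $(\Delta Y^v,\Delta Z^v)$ solves a BSDE with zero terminal value and a driver bounded by $C(|\Delta P|+|\Delta Z^v|)$. The It\^o isometry gives
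\[
\E^{\PP^{\theta^v}}\int_{t_0}^T|\Delta Z^v_s|^2ds\le C\delta\,\E^{\PP^{\theta^v}}\int_{t_0}^T\big(|\Delta P_s|^2+|\Delta Z^v_s|^2\big)ds .
\]
For small $\delta$, the last term is absorbed on the left. Next we apply Pinsker's inequality to the two beliefs, followed by the chain rule for the relative entropy $\mathcal H$:
\[
\E^{\PP^\theta}|\Delta P_t|^2\le\frac{D^2}2\mathcal H(\PP^\theta|\PP^{\tilde\theta})=\frac{D^2}4\E^{\PP^\theta}\int_{t_0}^T|\Delta\theta^V_s|^2ds\le C\,\E^{\PP^\theta}\int_{t_0}^T|\Delta P_s|^2ds .
\]
Integrating over $t\in[t_0,T]$ shows that $\Delta P=0$ if $\delta$ is small. Then $\Delta\theta=0$, by uniqueness for \eqref{BSDE}.

If $T\le\delta$, then $t_0=0$ and $\ell_0=0$, which gives uniqueness. The pair $(\tilde P,\tilde\theta)$ built from $\ell_0=0$ is an equilibrium by the first paragraph.
\end{proof}

We define the \emph{price impacts} by
\[
\lambda^{(k)}:=A^kP,\qquad \lambda^{(k)}_t:=\lambda^{(k)}(t,\ell_t),\qquad k\ge0,\quad t\in[t_0,T].
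\]
These processes are determined by the price: $\lambda^{(0)}_t=P_t$, and $\lambda^{(k+1)}_t$ is the coefficient of $dB_t$ in $d\lambda^{(k)}_t$. In particular, $\lambda:=\lambda^{(1)}=\Cov(v,\vt)$ is Kyle's lambda.

\section{Lie brackets at the terminal time}\label{sect-Lie}

The Stratonovich drift of $(t,\ell_t)$ is the vector field $A_0:=L-\frac12A^2$. Let $\cG$ be the smallest set of vector fields that contains $A$ and is closed under $[A,\cdot]$ and $[A_0,\cdot]$. Its elements have no time component, and we write $G\ell$ for the $E$-component of $G$. We shall mostly use
\[
G_0:=[A_0,A]=[L,A],\qquad G_{k+1}:=[A_0,G_k].
\]
A bar over a vector field denotes its restriction to $t=T$. Let $\rho(\ell)$ be the dimension of the span of $\{G\ell(T,\ell):G\in\cG\}$, modulo the functions that are constant on $K$. An \emph{orbit} is an integral curve $(e^{s\bar A}\ell)_{s\in\R}$ of $\bar A$. It describes the response of the belief to a block order of size $s$ at time $T$.

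\begin{prop}\label{prop-rank}
If $H$ is not quadratic, then every orbit contains a point at which $\rho\ge N_*$.
\end{prop}

After some preparation, we prove this separately for finite and infinite supports.

\subsection{Basic identities}

Direct differentiation gives $LP=-\kappa$, where $\kappa:=\lambda\av\vt$. Since $LAu=ALu+G_0u$, \eqref{master} yields
\begin{equation}\label{zeta}
L\zeta+h(\zeta)A\zeta=\kappa+G_0u .
\end{equation}
Also $A\ell=\vt$ and $L\ell=-\vt^2/2$, so $G_0\ell=L\vt+\vt A\vt$. By the chain rule and \eqref{zeta},
\begin{equation}\label{G0}
G_0\ell=h'(\zeta)(\kappa+G_0u)+\tfrac12h''(\zeta)(A\zeta)^2 .
\end{equation}
At $t=T$ we have $\zeta=v-P$, $A\zeta=-\lambda$ and $G_0u=0$.

Let $\mathcal O$ be the algebra of functions of $\ell$ generated by the averages $\av{v^m\prod_iH^{(k_i)}(v-P)}$. Let $\mathcal R$ be the algebra generated by $\mathcal O$, $v$ and the functions $H^{(k)}(v-P)$. Both are closed under differentiation in directions belonging to $\mathcal R$. Put $\tau:=T-t$. Equation \eqref{master} determines the Taylor coefficients of $u$ and $z$ at $\tau=0$ recursively. By induction, the Taylor coefficients of $u$, $\zeta$, $\vt$ and $G\ell$, $G\in\cG$, belong to $\mathcal R$, while those of $\lambda^{(k)}$ and $G\lambda^{(k)}$ belong to $\mathcal O$. In particular they are analytic in $\ell$, and in $v$ near $I$.

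Fix $\ell$, and write $\ell^s:=e^{s\bar A}\ell$ and $p_s:=P(\ell^s)$. Let $X^s$ be the corresponding belief, with covariance $\Cov_s$. Then $\pa_s\ell^s=h(v-p_s)$, and $\ell^s$ is analytic in $(s,\ell)$. Choose $0<c_0\le c_1$ with $c_0\le h'\le c_1$ on $[-D,D]$. Since $p_s\in I$,
\begin{equation}\label{orbit}
p'_s=\lambda(T,\ell^s)\ge c_0\Var_s(v)>0,\qquad \int_\R p'_s\,ds\le D .
\end{equation}
As $p''_s$ is bounded, $p'_s\to0$ when $|s|\to\infty$. For $v>v'$, the derivative in $s$ of $\ell^s(v)-\ell^s(v')$ lies between $c_0(v-v')$ and $c_1(v-v')$. Hence, for $s\ge0$, $\eta>0$ and Borel sets $S,S'\subset I$ with $\mu(S)>0$,
\begin{equation}\label{conc}
\begin{aligned}
X^s(S')&\le Ce^{-c_0\eta s}X^s(S)&&\text{if }\ \sup S'\le\inf S-\eta,\\
X^s(S)&\ge C^{-1}e^{-c_1\eta s}&&\text{if }\ S\subset[\bar v-\eta,\bar v],
\end{aligned}
\end{equation}
with $C$ independent of $s$. In particular, $p_s\to\bar v$ as $s\to\infty$.

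The derivative $\varphi^s$ of $\ell^s$ in a direction $\varphi$ satisfies
\begin{equation}\label{lin}
\pa_s\varphi^s=-h'(v-p_s)\Cov_s(v,\varphi^s),\qquad \nabla p_s\cdot\varphi=\Cov_s(v,\varphi^s).
\end{equation}
Suppose $\varphi$ is Lipschitz in $v$. We have $|\Cov_s(v,\varphi^s)|\le\Lip(\varphi^s)\Var_s(v)$, so \eqref{orbit} and Gronwall's lemma show that $\Lip(\varphi^s)$ is bounded. Therefore
\begin{equation}\label{intbd}
\int_\R|\nabla p_s\cdot\varphi|\,ds<\infty .
\end{equation}

\subsection{Finitely many values}

The idea is to follow the orbit towards the belief $\delta_{\bar v}$. Near that point, the different types grow at different exponential rates in $\tau$.

\begin{proof}[Proof of Proposition \ref{prop-rank} for $N<\infty$]
Let $K=\{v_1<\dots<v_N\}$, $d_j:=\bar v-v_j$ and $\alpha_j:=h(-d_j)$. Then $\alpha_1<\dots<\alpha_N=0$. A subscript $j$ on $\ell,u,\zeta,\vt$ denotes evaluation at $v_j$. Let $x_i$, $i<N$, be the weight of $v_i$ under the belief. By the description of $\mathcal R$, we may compute in the ring of formal series in $\tau$ whose coefficients are analytic near $x=0$. Let $\fm$ be the ideal generated by $x_1,\dots,x_{N-1}$. For $G\in\cG$,
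\[
Gx_i=x_i\big(G\ell_i-\av{G\ell}\big),\qquad Lx_i=-\av\vt Ax_i .
\]
Hence, if $G\ell_j\in\fm^k$ for all $j$, then $G$ maps the ring into $\fm^{k+1}$.

With $k=0$, this shows that $Au_j$, $A\zeta_j$, $G_0u_j$ and $\lambda$ lie in $\fm$. So $\zeta_j+d_j\in\fm$ and $\vt_j-\alpha_j\in\fm$. As $\alpha_N=0$, we get $\av\vt\in\fm$ and $\kappa\in\fm^2$. Now \eqref{G0} gives successively $G_0\ell_j\in\fm$, $G_0u_j\in\fm^2$, $G_0\ell_j\in\fm^2$ and $G_0u_j\in\fm^3$. Modulo $\fm^2$,
\[
Ax_i\equiv\alpha_ix_i,\qquad Lx_i\equiv0,\qquad A_0x_i\equiv-\tfrac12\alpha_i^2x_i .
\]
Write $\zeta_j+d_j\equiv\sum_ie_{ji}(\tau)x_i$. By \eqref{zeta}, $e_{ji}'=\alpha_i\alpha_je_{ji}$, and $e_{ji}(0)=d_i$. Thus, modulo $\fm^2$,
\[
A\zeta_j\equiv\sum_{i<N}d_i\alpha_ie^{\alpha_i\alpha_j\tau}x_i,\qquad
\lambda\equiv-\sum_{i<N}d_i\alpha_ix_i,\qquad
\av\vt\equiv\sum_{i<N}\big(\alpha_i+h'(0)d_i\big)x_i .
\]
So $\kappa$ equals, modulo $\fm^3$, a quadratic form $\kappa_2(x)$ that does not depend on $\tau$. By \eqref{G0},
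\[
G_0\ell_j\equiv h'(-d_j)\kappa_2(x)+\tfrac12h''(-d_j)\Big(\sum_{i<N}d_i\alpha_ie^{\alpha_i\alpha_j\tau}x_i\Big)^2\pmod{\fm^3}.
\]
Since $G_{k+1}\ell_j=A_0G_k\ell_j-G_k(A_0\ell_j)$, induction gives $G_k\ell_j\in\fm^2$ and $G_k\ell_j\equiv A_0^kG_0\ell_j$ modulo $\fm^3$.

Let $m:=N-1$, and let $\kappa_*$ be the coefficient of $x_m^2$ in $\kappa_2$. Along an orbit, as $s\to\infty$, \eqref{conc} gives $x_m\to0$ and $x_i/x_m\to0$ for $i<m$. Therefore $A\ell_j\to\alpha_j$ and
\[
\frac{(-1)^kG_k\ell_j}{x_m^2}\ \longrightarrow\ \kappa_*h'(-d_j)\,\nu_N^k+\tfrac12d_m^2\alpha_m^2h''(-d_j)\,\nu_j^k,\qquad \nu_j:=\alpha_m^2+2\alpha_m\alpha_j .
\]
The numbers $\nu_1,\dots,\nu_N$ are distinct. By Lagrange interpolation, the span of these limit vectors for $0\le k<N$ contains the $j$-th unit vector whenever $j<N$ and $h''(-d_j)\ne0$. This gives $N-1-q$ vectors that are independent modulo constants. If $q\ge1$, the vector $(\alpha_j)$ is one more, because its entries are distinct. Linear independence is an open condition, so $\rho(\ell^s)\ge N_*$ for large $s$.
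\end{proof}

\subsection{Infinitely many values}

Here brackets with $A$ suffice, unless $h$ is an exponential polynomial. In that case we use brackets with $A_0$, and study their growth as the type $v$ tends to infinity in the complex plane.

\begin{proof}[Proof of Proposition \ref{prop-rank} for $N=\infty$]
Since $K$ has an accumulation point, linearly independent functions that are analytic near $I$ remain independent on $K$. We proceed in four steps.

\smallskip\noindent{\bf Step 1.} At $t=T$ we have $[A,G]\ell=A(G\ell)+h'(v-P)\,GP$. By \eqref{G0} and induction, the $k$-fold bracket $[A,\dots,[A,G_0]]\ell$ is a linear combination of $h'(v-P),\dots,h^{(k+2)}(v-P)$. Its last coefficient is $\frac12(-\lambda)^{k+2}\neq0$. If the derivatives of $h$ are linearly independent, we obtain $\rho\equiv\infty$.

Otherwise $h$ solves a linear ODE with constant coefficients. Near $[-D,D]$ it is then a finite sum $\sum_jq_j(z)e^{a_jz}$, with distinct $a_j\in\mathbb C$ and nonzero polynomials $q_j$. From now on, $h$ and $H$ denote the entire extensions. Each element of $\mathcal R$ is a finite sum of terms $c(\ell)v^me^{\alpha v}$, and our operators act only on the coefficients $c(\ell)$. So all identities between Taylor series in $\tau$ remain valid for $v\in\mathbb C$.

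If $h$ is a polynomial, necessarily of degree at least two, let $a:=0$ and let $v\to+\infty$. If not, let $v\to\infty$ along a ray on which one of the numbers $\mathrm{Re}(a_jv)$ is positive and strictly larger than the others, and let $a$ be that $a_j$. Write $\eta:=h(v)$. In both cases $|\eta|\to\infty$ and, locally uniformly in $y\in\mathbb C$,
\begin{equation}\label{ray}
\frac{h(v+y)}{\eta}\to e^{ay},\qquad \frac{h''(v+y)}{h''(v)}\to e^{ay},\qquad \frac{h'(v)}{h''(v)\eta}\to0 .
\end{equation}
Put $\epsilon(y):=\int_0^ye^{ar}dr$.

\smallskip\noindent{\bf Step 2.} We substitute $\tau=\sigma/\eta$ in all Taylor series. Convergence of a formal series in $\sigma$ will mean that each coefficient converges, with all its derivatives in $\ell$, locally uniformly. The coefficients of our operators do not depend on the parameter $v$, except through $\tau=\sigma/\eta$. Hence, on convergent series,
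\[
A\to\bar A,\qquad G_k\to\bar G_k,\qquad \eta^{-1}L\to-\pa_\sigma,\qquad \eta^{-1}A_0\to-\pa_\sigma .
\]
Let $\tilde u:=u-\tau H(v)$ and $y:=\zeta-v=-P+A\tilde u$. By \eqref{master}, $L\tilde u=-[H(v+y)-H(v)]$. After division by $\eta$, this expresses each coefficient of $\tilde u$ through the previous ones. By induction and \eqref{ray}, $(\tilde u,y)$ converges to the formal solution $(\bar u,\bar y)$ of
\begin{equation}\label{limit}
\pa_\sigma\bar u=\epsilon(\bar y),\qquad \bar y=-P+\bar A\bar u,\qquad \bar u|_{\sigma=0}=0 .
\end{equation}
With $w:=\bar A\bar y$, it follows that $\pa_\sigma\bar y=e^{a\bar y}w$ and $\pa_\sigma w=e^{a\bar y}(aw^2+\bar Aw)$.

To remove a cancellation at leading order, we replace $\ell$ by $\tilde\ell:=\ell-h'(v)u$. This does not affect $G_k\ell$ at $\tau=0$. By \eqref{master} and \eqref{G0},
\[
G_0\tilde\ell=\psi_0+h'(v)\kappa,\qquad A_0\tilde\ell=\chi+\tfrac12h'(v)\lambda,
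\]
where
\begin{align*}
\psi_0&:=\big(h'(\zeta)-h'(v)\big)(\kappa+G_0u)+\tfrac12h''(\zeta)(A\zeta)^2,\\
\chi&:=-\tfrac12h(\zeta)^2+h'(v)H(\zeta)-\tfrac12\big(h'(\zeta)-h'(v)\big)A\zeta .
\end{align*}
Define $\psi_{k+1}:=A_0\psi_k-G_k\chi$. Then $G_k\tilde\ell-\psi_k$ is $h'(v)$ times a series in $\tau$ that does not depend on $v$. Moreover,
\[
-G_k\chi=h(\zeta)\big(h'(\zeta)-h'(v)\big)G_k\zeta+\tfrac12G_k\big[\big(h'(\zeta)-h'(v)\big)A\zeta\big].
\]
Writing $\bar\kappa:=\kappa(T,\cdot)$, we obtain from \eqref{ray}
\[
\frac{\psi_0}{h''(v)}\to\Psi_0:=\epsilon(\bar y)(\bar\kappa+\bar G_0\bar u)+\tfrac12e^{a\bar y}w^2,\qquad
\frac{-G_k\chi}{h''(v)\eta}\to e^{a\bar y}\epsilon(\bar y)\bar G_k\bar y .
\]
Thus $\psi_1/(h''(v)\eta)$ converges to $\Psi:=-\pa_\sigma\Psi_0+e^{a\bar y}\epsilon(\bar y)\bar G_0\bar y$. Since $\pa_\sigma\bar G_0\bar u=e^{a\bar y}\bar G_0\bar y$, the terms containing $\bar G_0\bar y$ cancel, and
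\begin{equation}\label{Psi}
\Psi=-e^{2a\bar y}\,w\,\Big(\bar\kappa+\bar G_0\bar u+\bar Aw+\tfrac32aw^2\Big).
\end{equation}
For $k\ge1$, the term $G_k\chi$ is negligible compared with $h''(v)\eta^{k+1}$. By induction and the last limit in \eqref{ray},
\[
\frac{G_k\ell(T,\ell)(v)}{h''(v)h(v)^k}\ \longrightarrow\ (-\pa_\sigma)^{k-1}\Psi(0,\ell),\qquad k\ge1 .
\]
Functions with different orders of growth are linearly independent. So $\rho(\ell)=\infty$ unless $\Psi(\cdot,\ell)$ is a polynomial in $\sigma$.

\smallskip\noindent{\bf Step 3.} We show that if $\Psi(\cdot,\ell)$ is a polynomial, then it is zero. Define $s=s(\sigma,\ell)$ near $\sigma=0$ by $\sigma=se^{ap_s}$, using the holomorphic extension of $p_s$. Let $\varrho:=1+asp'_s$. Implicit differentiation gives $\pa_\sigma s=e^{-ap_s}/\varrho$ and $\bar Gs=-as\,\bar Gp_s/\varrho$, where $\bar Gp_s$ is computed at fixed $s$. Since $\bar Ap_s=p'_s$, the function $-p_s$ solves $\pa_\sigma\bar y=e^{a\bar y}\bar A\bar y$ with initial value $-P$. The formal solution of this problem is unique. Hence
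\begin{equation}\label{char}
\bar y=-p_s,\qquad w=-\frac{p'_s}\varrho,\qquad \bar Aw=-\frac{p''_s+a^2s(p'_s)^3}{\varrho^3},\qquad \bar G_0\bar u=-\int_0^s\bar G_0p_r\,dr .
\end{equation}
The last formula follows from $\pa_\sigma\bar G_0\bar u=e^{a\bar y}\bar G_0\bar y=-\bar G_0p_s\,\pa_\sigma s$.

Consider a half line of real $s$ on which $\mathrm{Re}(as)\ge0$. There $|\varrho|\ge\max(1,|as|p'_s)$, so the right sides in \eqref{char} are real analytic in $s$. If $\Psi(\cdot,\ell)$ is a polynomial, then $\Psi(se^{ap_s},\ell)$ is given by \eqref{Psi} and \eqref{char} on the whole half line. By \eqref{intbd}, the bracket in \eqref{Psi} is bounded there. Thus $|\Psi(se^{ap_s},\ell)|\le Cp'_s\to0$, while $|se^{ap_s}|\to\infty$. The polynomial must vanish.

\smallskip\noindent{\bf Step 4.} Suppose that $\rho<\infty$ along an entire orbit. By Steps 2 and 3, $\Psi(0,\cdot)=0$ on this orbit. At $\sigma=0$ we have $w=-\lambda$ and $\bar u=0$, so \eqref{Psi} gives
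\[
\frac d{ds}\log\lambda=\av{h(v-P)}+\tfrac32a\lambda .
\]
Since $h(0)=0$ and $\av{v-P}=0$, we have $|\av{h(v-P)}|\le C\Var(v)\le C\lambda$. By \eqref{orbit}, the right side is integrable over $s\in\R$, so $\lambda$ is bounded away from zero on the orbit. This contradicts the integrability of $\lambda$.
\end{proof}

\begin{rem}
For quadratic $H$, \eqref{G0} shows that $G_0\ell$ is constant in $v$ at $t=T$, so it does not move the belief. The new directions above all originate in the term $h''(\zeta)(A\zeta)^2$. This is the It\^o correction to the insider's trading rate caused by the fluctuation of her marginal gain $\zeta$.
\end{rem}

\section{A density theorem for the price impacts}\label{sect-density}

We now pass from the belief to the price. The first lemma says that the price impacts detect every analytic perturbation of the belief.

\begin{lem}\label{lem-obs}
Let $\ell\in E$, and let $\varphi$ be real analytic near $I$. If $\nabla\lambda^{(k)}(T,\ell)\cdot\varphi=0$ for all $k\ge0$, then $\varphi$ is constant on $K$.
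\end{lem}

\begin{proof}
All derivatives at $0$ of the analytic function $s\mapsto\nabla p_s\cdot\varphi$ vanish, so it is identically zero. By \eqref{lin}, $\varphi^s\equiv\varphi$ and $\Cov_s(v,\varphi)=0$ for all $s$. Normalize $\varphi(\bar v)=0$, and suppose that $\varphi\not\equiv0$ on $K$. Let $v^*:=\sup\{v\in K:\varphi(v)\ne0\}$.

Assume first that $v^*<\bar v$. By analyticity, after changing the sign of $\varphi$ if necessary, $\varphi\ge0$ on some interval $[v^*-\eta,v^*]$. For small $\e>0$, the set $S:=\{v\in K:v\ge v^*-\eta/2,\ \varphi(v)>\e\}$ has positive $\mu$-measure. For large $s$ we have $p_s-v^*\ge(\bar v-v^*)/2$. Hence, by \eqref{conc},
\[
\Cov_s(v,\varphi)=\int(v-p_s)\varphi\,dX^s\le-\tfrac\e2(\bar v-v^*)X^s(S)+CX^s(\{v<v^*-\eta\})<0
\]
for large $s$, a contradiction.

Assume next that $v^*=\bar v$, so that $\bar v$ is an accumulation point of $K$. We may suppose that $\varphi$ is strictly increasing on some interval $[\bar v-\eta,\bar v]$. Take $\eta'>0$ with $4c_1\eta'<c_0\eta$, and two disjoint compact intervals $S_1,S_2\subset[\bar v-\eta',\bar v]$ of positive $\mu$-measure. For some $\e,\e'>0$, \eqref{conc} gives
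\begin{align*}
2\Cov_s(v,\varphi)&=\iint(v-v')\big(\varphi(v)-\varphi(v')\big)X^s(dv)X^s(dv')\\
&\ge\e X^s(S_1)X^s(S_2)-CX^s(\{v<\bar v-\eta\})\ \ge\ \e'e^{-2c_1\eta's}-Ce^{-c_0\eta s/2}.
\end{align*}
This is positive for large $s$, again a contradiction.
\end{proof}

The second lemma is a local form of H\"ormander's theorem. The Appendix contains a proof in our infinite dimensional setting.

\begin{lem}\label{lem-Hor}
Let $\ell$ solve \eqref{SDE}, let $t\in(t_0,T]$, and let $F\in C^1(E;\R^n)$. For every Lebesgue null set $\mathcal N\subset\R^n$,
\[
\PP\Big(F(\ell_t)\in\mathcal N\ \text{ and the vectors }GF(t,\ell_t),\ G\in\cG,\text{ span }\R^n\Big)=0 .
\]
\end{lem}

\begin{thm}\label{thm-density}
Let Assumption \ref{assum} hold and let $H$ be non-quadratic. Consider any $T>0$, any equilibrium, and any integer $1\le n\le N_*$. Put $\Lambda_t:=(\lambda^{(0)}_t,\dots,\lambda^{(n-1)}_t)$. Then $\Lambda_T$ has a density on $\R^n$. Moreover, the mass of the singular part of the law of $\Lambda_t$ tends to zero as $t\uparrow T$.
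\end{thm}

\begin{proof}
Consider the matrix $(G\lambda^{(k)})$, with rows indexed by $G\in\cG$ and columns by $k\ge0$. Let $\mathcal W$ be the countable set of $n\times n$ minors taken from its first $n$ columns.

\smallskip\noindent{\bf Step 1.} We claim that on each orbit some $W\in\mathcal W$ is not identically zero. By Lemma \ref{lem-obs}, the rank of the matrix at $(T,\ell)$ is at least $\rho(\ell)$. By Proposition \ref{prop-rank} and the analyticity of the minors in $s$, the rank is at least $n$ outside a discrete subset of the orbit.

Let $m\le n$ be the largest number such that the first $m$ columns are independent at some point of the orbit. We have $m\ge1$, because $AP>0$. Suppose that $m<n$. Then, on some interval of $s$, for $k=m$ and with smooth coefficients,
\begin{equation}\label{columns}
G\lambda^{(k)}=\sum_{j<m}\beta_j(s)\,G\lambda^{(j)}\qquad\text{for all }G\in\cG .
\end{equation}
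The derivative of $G\lambda^{(j)}$ along the orbit is $G\lambda^{(j+1)}+[A,G]\lambda^{(j)}$. Differentiate \eqref{columns}, and subtract the same relation for $[A,G]$. This gives
\[
G\lambda^{(k+1)}=\sum_{j<m}\big(\beta_j'\,G\lambda^{(j)}+\beta_j\,G\lambda^{(j+1)}\big).
\]
By induction, a relation of the form \eqref{columns} holds for every $k$. So the rank is $m<n$ on an interval, which is impossible. This proves the claim.

\smallskip\noindent{\bf Step 2.} Apply Lemma \ref{lem-Hor} in dimension one, with $F=A^jW(T,\cdot)$ and $\mathcal N=\{0\}$. Almost surely, for all $W\in\mathcal W$ and $j\ge0$, the equality $A^jW(T,\ell_T)=0$ implies $A^{j+1}W(T,\ell_T)=0$. By analyticity, $W(T,\ell_T)=0$ then forces $W$ to vanish on the whole orbit through $\ell_T$. In view of Step 1,
\begin{equation}\label{minor}
\PP\big(W(T,\ell_T)\ne0\text{ for some }W\in\mathcal W\big)=1 .
\end{equation}

\smallskip\noindent{\bf Step 3.} By Lemma \ref{lem-Hor}, the singular part of the law of $\Lambda_t$ has mass at most
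\[
\PP\big(W(t,\ell_t)=0\text{ for all }W\in\mathcal W\big).
\]
This probability is zero for $t=T$, by \eqref{minor}. It tends to zero as $t\uparrow T$, since each $W(t,\ell_t)$ is continuous in $t$.
\end{proof}

\section{The number of factors}\label{sect-factor}

\begin{thm}\label{thm-factor}
Let Assumption \ref{assum} hold and let $H$ be non-quadratic. For every $T>0$ and every equilibrium $(P,\theta)$, the following hold.

{\rm(i)} If $P$ has a $d$-factor model, then $d\ge N_*$. In particular, it has none if $N=\infty$.

{\rm(ii)} If $N<\infty$, then $P$ has an $(N-1)$-factor model on $[t_0,T)$. If also $q\le1$, then $N-1$ is the least possible number of factors, and the terminal belief $X^\theta_T$ has a density on the $(N-1)$-dimensional simplex.

{\rm(iii)} If $N_*\ge2$, then $P$ is not a Markov process in its own filtration, under any probability measure equivalent to $\PP$.
\end{thm}

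\begin{proof}
(i) Suppose that $n:=d+1\le N_*$. The image of $\R^d$ under a locally Lipschitz map into $\R^n$ is a Lebesgue null set.

In case (b) of Definition \ref{defn-factor}, It\^o's formula gives $\lambda^{(k)}_t=((w\cdot\nabla_\gamma)^kg)(t,\Gamma_t)$ for $t_0\vee t_1<t<T$. So the law of $\Lambda_t$ is singular for all these $t$, contrary to Theorem \ref{thm-density}.

In case (a), we approximate the price impacts by forecasts. By \eqref{minor}, we can fix $t\in(t_0\vee t_1,T)$ and $W\in\mathcal W$ such that $W(t,\ell_t)\neq0$ with positive probability. Let $\mathrm{He}_k$ be the monic Hermite polynomial of degree $k$, and let $\ell^{t,\ell}$ solve \eqref{SDE} from $(t,\ell)$. For $0<\e<T-t$ and $0\le k<n$, put
\[
F^\e_k(\ell):=\e^{-k/2}\,\E\Big[P(\ell^{t,\ell}_{t+\e})\,\mathrm{He}_k\Big(\frac{B_{t+\e}-B_t}{\sqrt\e}\Big)\Big].
\]
Expand $P(\ell^{t,\ell}_{t+\e})$ by the It\^o-Taylor formula up to order $k$, counting $dB$ as order one and $dt$ as order two. Iterated integrals with fewer than $k$ Brownian integrations are orthogonal to the Hermite factor. The only other term of the expansion contributes $\lambda^{(k)}(t,\ell)$. The remainder is a finite sum of iterated integrals of order at least $k+1$, whose integrands are $C_b^\infty$ functions of $(s,\ell^{t,\ell}_s)$. The first two derivatives of the flow in $\ell$ have bounded moments. Hence $F^\e_k$ is $C^1$, and
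\[
\nabla F^\e_k=\nabla\lambda^{(k)}(t,\cdot)+O(\sqrt\e)\quad\text{uniformly on }E .
\]
For small $\e$, the vectors $GF^\e(t,\ell_t)$ therefore span $\R^n$ with positive probability. By Lemma \ref{lem-Hor}, $F^\e(\ell_t)$ is not carried by a null set. On the other hand,
\[
F_k^\e(\ell_t)=\e^{-k/2}\,\E\Big[g(t+\e,\Gamma_{t+\e})\,\mathrm{He}_k\Big(\frac{B_{t+\e}-B_t}{\sqrt\e}\Big)\Big|\cF_t\Big]
\]
is a Lipschitz function of $\Gamma_t$, by the standard stability estimate for SDEs. This is a contradiction.

(ii) Take $\Gamma^i_t:=\ell_t(v_i)-\ell_t(v_N)$, $i<N$. By the last assertion of Proposition \ref{prop-field}, $P$ and $\vt$ are $C_b^\infty$ functions of $(t,\Gamma)$. So \eqref{SDE} yields a factor model. If $q\le1$, then $N_*=N-1$, and this model is minimal by (i). Moreover, for $n=N-1$, the vector $\Lambda_T$ is a smooth function of $X^\theta_T$ and has a density. Smooth maps between spaces of equal dimension send null sets to null sets, so $X^\theta_T$ has a density too.

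(iii) For $t\in(t_0,T)$, the variable $\lambda_t^2$ is both the left and the right derivative of the quadratic variation of $P$. Up to null sets, it is thus measurable with respect to both the past and the future of $P$. If these are conditionally independent given $P_t$, then $\lambda_t^2$ is almost surely a Borel function of $P_t$. The law of $(P_t,\lambda_t)$ is then singular for all $t\in(t_0,T)$, contrary to Theorem \ref{thm-density}.
\end{proof}

\begin{cor}\label{cor-dich}
Let Assumption \ref{assum} hold, and let $N=\infty$ and $T>0$. The following are equivalent:

{\rm(i)} there is an equilibrium whose price has a $d$-factor model for some finite $d$;

{\rm(ii)} $H$ is quadratic on $[-D,D]$;

{\rm(iii)} there is an equilibrium with $P_t=g(t,B_t)$ on $[0,T]$ for a smooth function $g$.
\end{cor}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Theorem \ref{thm-factor}. That (ii) implies (iii) is due to \c{C}etin \cite{Cetin}. We check that his equilibrium is admissible here.

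Let $H(z)=H(0)+z^2/(2c)$ on $[-D,D]$. Since $V$ is bounded, \cite[Theorem 4.1]{Cetin} provides continuous functions $\phi$ on $\R$ and $\psi$ on $K$ such that
\[
M^v_T:=e^{(vB_T-\phi(B_T)-\psi(v))/c}\quad\text{satisfies}\quad \E M^v_T=1\ \ (v\in K),\qquad \int M_T^v\,\mu(dv)=1 .
\]
By the second identity, $\phi'\in C_b^\infty$ takes values in $I$, and $\phi'(B_T)=\int vM^v_T\mu(dv)$. Put $P_t:=\E[\phi'(B_T)|\cF_t]$. The martingale $\E[M^v_T|\cF_t]$ equals $M^{\theta^v}_t$, where
\[
c\,\theta^v_t=\E^{\PP^{\theta^v}}[v-\phi'(B_T)|\cF_t]\in[-D,D].
\]
Hence $P=P^\theta$. With $\zeta^v:=c\theta^v$ and $Z^v:=\zeta^v-v+P$,
\[
\int_0^TZ^v_tdB_t-\int_0^TH(\zeta^v_t)dt=-\psi(v)-\E\phi(B_T)-TH(0).
\]
The right side is deterministic, so $Z^v$ is the integrand in \eqref{BSDE}. Thus $\theta^v=h(\zeta^v)$ is optimal.
\end{proof}

\begin{eg}
(i) In Example 4.6 of \cite{QZ}, $H(z)=\sqrt{1+z^2}$ and $H'''(z)=-3z(1+z^2)^{-5/2}$. So $q=0$ for every finite support. For every prior with $N<\infty$ values, each equilibrium needs exactly $N-1$ factors. For every compactly supported prior with at least three values, its price is not Markovian.

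(ii) Let $f(\theta)=\theta^2/2+\e\theta^4$ for $|\theta|\le R$, and $f=\infty$ otherwise, where $R>D$. Let $V$ be uniform on $I$. For $\e=0$ there is an equilibrium with one factor. For each $\e>0$, no equilibrium has a factor model of any dimension.
\end{eg}

\begin{rem}
For non-quadratic $H$, we prove the existence of an equilibrium only when $T\le\delta$. For larger $T$, Theorems \ref{thm-density} and \ref{thm-factor} apply to all equilibria that exist. When $N<\infty$ and $q\ge2$, we obtain only the bounds $N-q$ and $N-1$ for the least number of factors. Unbounded asset values and time dependent costs are not covered.
\end{rem}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop-field}]
Choose a cutoff $\chi\in C_b^\infty(E;E)$ that equals the identity near $0$. We take its range so small that $v-P(\ell)+\chi(z)$ has its values in a compact subset of the interval of analyticity. Define
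\[
\vt(\ell,z):=h\big(v-P(\ell)+\chi(z)\big),\qquad \beta:=-\tfrac12\vt^2,\qquad g(\ell,z):=H\big(v-P(\ell)+\chi(z)\big).
\]
These maps belong to $C_b^\infty(E\times E;E)$, with bounds depending only on $H$ and $I$. We construct $u$ by a binomial scheme.

\smallskip\noindent{\bf Step 1.} Let $\Delta\le1$ be the step size, and let $\xi=\pm1$ with equal probabilities. Start from $u_0:=0$. Given $u_n$, define $z=z_n(\ell)$ and $u_{n+1}(\ell)$ by
\begin{equation}\label{scheme}
\ell^\xi:=\ell+\beta(\ell,z)\Delta+\xi\vt(\ell,z)\sqrt\Delta,\qquad u_n(\ell^\xi)=u_{n+1}(\ell)-g(\ell,z)\Delta+\xi z\sqrt\Delta .
\end{equation}
The equation for $z$ reads
\[
z=\frac12\int_{-1}^1\nabla u_n\big(\ell+\beta\Delta+r\vt\sqrt\Delta\big)\cdot\vt\,dr .
\]
Let $M_j^n:=\sup|\nabla^ju_n(\ell)[e,\dots,e]|$, over $\ell\in E$ and $|e|=1$. By polarization, this controls the full $j$-th derivative. Suppose that $M^n_1,M^n_2,M^n_3\le m$, where $m$ is a small constant depending only on $H$ and $I$. Then the right side above is a contraction in $z$ with constant $1/2$, so $z_n$ is well defined and smooth. Differentiating the equation gives $|\nabla^iz_n|\le C(1+M^n_{i+1})$, with $C$ depending on $M^n_1,\dots,M^n_i$.

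\smallskip\noindent{\bf Step 2.} We claim that
\begin{equation}\label{onestep}
M^{n+1}_j\le M^n_j+C\Delta(1+M^n_j),\qquad j\ge1,
\end{equation}
where $C$ depends only on $j,H,I$ and on bounds for $M^n_i$, $i\le\max(3,j-1)$.

Write $M_j:=M^n_j$, and let superscripts in parentheses denote derivatives along a line with unit direction $e$. By Fa\`a di Bruno's formula,
\[
\big(u_n(\ell^\xi)\big)^{(j)}=S^\xi+R^\xi,\qquad S^\xi:=\nabla^ju_n(\ell^\xi)\big[(\ell^\xi)^{(1)},\dots,(\ell^\xi)^{(1)}\big].
\]
We have $|(\ell^\xi)^{(1)}|^2=1+2\xi\sqrt\Delta\,(e,\vt^{(1)})_E+O(\Delta)$. Hence $\E|S^\xi|^2\le M_j^2(1+C\Delta)$.

Each term of $R^\xi$ is a derivative of $u_n$ of order less than $j$, with at least one argument
\[
(\ell^\xi)^{(i)}=\xi\vt^{(i)}\sqrt\Delta+\beta^{(i)}\Delta,\qquad i\ge2 .
\]
By Step 1, $|\vt^{(i)}|+|\beta^{(i)}|+|g^{(i)}|$ is at most $C$ for $i\le j-2$, and at most $C(1+M_j)$ for $i=j-1$. For $i=j$ it is at most $C_0|z^{(j)}|+C(1+M_j)$, where $C_0$ depends only on $H$ and $I$. It follows that
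\begin{equation}\label{Rest}
|R^\xi|\le\sqrt\Delta\,\big(C_0m|z^{(j)}|+C(1+M_j)\big),\qquad |\E R^\xi|\le C\Delta\big(1+M_j+|z^{(j)}|\big).
\end{equation}
For the second bound, replace $\ell^\xi$ by $\ell$ in the derivatives of $u_n$, replace $(\ell^\xi)^{(1)}$ by $e$, and drop the terms $\beta^{(i)}\Delta$. The terms of order $\sqrt\Delta$ that remain are odd in $\xi$, and everything else obeys the stated bound. This bound is linear in $M_j$ for $j\ge4$, because $(\ell^\xi)^{(j-1)}$ occurs only with $\nabla^2u_n$, and $\nabla^{j-1}u_n$ only with $(\ell^\xi)^{(2)}$. For $j\le3$ we simply use $M_j\le m$.

Differentiating \eqref{scheme}, we obtain
\[
z^{(j)}\sqrt\Delta=\E[\xi S^\xi]+\E[\xi R^\xi],\qquad u_{n+1}^{(j)}=\E S^\xi+\E R^\xi+g^{(j)}\Delta .
\]
Take $m$ with $C_0m\le1/2$. By \eqref{Rest}, $|z^{(j)}|\le2\Delta^{-1/2}|\E[\xi S^\xi]|+C(1+M_j)$. Therefore
\[
|u^{(j)}_{n+1}|\le|\E S^\xi|+C\sqrt\Delta\,|\E[\xi S^\xi]|+C\Delta(1+M_j).
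\]
Since $|\E S^\xi|^2+|\E[\xi S^\xi]|^2=\E|S^\xi|^2$, the Cauchy-Schwarz inequality yields \eqref{onestep}.

By \eqref{onestep} for $j\le3$, there is $\delta>0$ such that $M^n_1,M^n_2,M^n_3\le Cn\Delta\le m$ whenever $n\Delta\le\delta$. By induction on $j$ and the discrete Gronwall lemma, each $M^n_j$ is then bounded uniformly in $\Delta$ and $n\le\delta/\Delta$.

\smallskip\noindent{\bf Step 3.} For $U\in C^\infty_b(E;E)$ with $|\nabla U|\le m$, let $\mathcal Z[U](\ell)$ be the unique solution of $z=\nabla U(\ell)\cdot\vt(\ell,z)$. Put
\[
\mathcal L[U]:=\tfrac12\nabla^2U[\vt,\vt]+\nabla U\cdot\beta+g,\qquad\text{evaluated at }z=\mathcal Z[U].
\]
Take $\delta/\Delta$ to be an integer, and let $u^\Delta$ interpolate linearly the values $u^\Delta(T-n\Delta):=u_n$. Taylor's formula gives $u_{n+1}-u_n=\Delta\mathcal L[u_n]+O(\Delta^{3/2})$ uniformly. By the Landau-Kolmogorov inequality, the derivatives of $u_{n+1}-u_n$ are $O(\sqrt\Delta)$. Thus
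\[
\pa_tu^\Delta+\mathcal L[u^\Delta]=O(\sqrt\Delta).
\]

From a point $(t,\ell)$, solve $d\ell_s=\vt(\ell_s,Z_s)dB_s+\beta(\ell_s,Z_s)ds$ with $Z_s:=\mathcal Z[u^\Delta(s)](\ell_s)$. By It\^o's formula, $Y_s:=u^\Delta(s,\ell_s)$ satisfies
\[
dY_s=-\big[g(\ell_s,Z_s)+O(\sqrt\Delta)\big]ds+Z_sdB_s,\qquad Y_T=0 .
\]
Do the same for a step size $\Delta'\le\Delta$, and mark the resulting processes with primes. The forward equations give $\sup_s\E|\ell_s-\ell'_s|^2\le C\E\int_t^T|Z_s-Z'_s|^2ds$. The backward equations then give
\[
|Y_t-Y'_t|^2+\E\int_t^T|Z_s-Z'_s|^2ds\le C\delta\,\E\int_t^T|Z_s-Z'_s|^2ds+C\Delta .
\]
For small $\delta$, it follows that $u^\Delta$ converges uniformly to some $u$. By the Landau-Kolmogorov inequality again, all derivatives in $\ell$ converge uniformly as well. Hence $u(t)=\int_t^T\mathcal L[u(s)]ds$, and this identity gives smoothness in $t$ by induction.

Set $z:=\mathcal Z[u]$. Since $|z|\le C\delta$, the cutoff is inactive for small $\delta$, and \eqref{master} follows. Finally, $P$ is invariant under the addition of functions that are constant on $K$. Hence so are all $u_n$, and so are $u$ and $z$.
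\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-Hor}]
We use the representation of Doss \cite{Doss} and Sussmann \cite{Suss}, and argue pathwise as in Cass-Friz \cite{CF}. Condition on $\cF_{t_0}$. Let $\Phi_r$ be the flow of $A$ on $[t_0,T]\times E$, and let $\Phi_r^*G:=(\nabla\Phi_r)^{-1}G\circ\Phi_r$ denote the pullback. In this proof, $\nabla$ acts on both variables. For a continuous path $\omega$ on $[t_0,t]$ starting at zero, define
\[
\dot\eta_s=(\Phi_{\omega_s}^*A_0)(\eta_s),\qquad \eta_{t_0}=(t_0,\ell_{t_0}),\qquad \mathbf x_s(\omega):=\Phi_{\omega_s}(\eta_s).
\]
The map $\omega\mapsto\mathbf x_t(\omega)$ is $C^1$ for the uniform norm. By It\^o's formula, $\mathbf x_s(B-B_{t_0})=(s,\ell_s)$.

Let $R_s$ be the derivative of the flow of this ODE from time $s$ to time $t$. For a linear functional $\pi$ and $G\in\cG$, put
\[
\Theta_G(s,r):=\pi\,\nabla\Phi_{\omega_t}(\eta_t)\,R_s\,(\Phi_r^*G)(\eta_s),\qquad \gamma_G(s):=\Theta_G(s,\omega_s).
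\]
The function $\Theta_G$ is $C^1$, and smooth in $r$. It satisfies
\[
\pa_r\Theta_G=\Theta_{[A,G]},\qquad (\pa_s\Theta_G)(s,\omega_s)=\gamma_{[A_0,G]}(s),\qquad \gamma_G(t)=\pi G(\mathbf x_t).
\]
Since $\Phi_r^*A=A$, the function $\gamma_A$ is $C^1$, with derivative $\gamma_{[A_0,A]}$. For a $C^1$ path $k$ starting at zero, variation of constants and integration by parts show that the derivative of $\pi\mathbf x_t$ in the direction $k$ is
\[
\gamma_A(t)k_t-\int_{t_0}^t\gamma_{[A_0,A]}(s)k_s\,ds=\int_{t_0}^t\gamma_A(s)\dot k_s\,ds .
\]

Fix a nowhere differentiable path $\omega$ that is H\"older continuous of order $2/5$. Suppose that $\gamma_G\equiv0$ on $[t_0,t]$. If $\gamma_{[A,G]}(s)\ne0$ for some $s$, the implicit function theorem would make $\omega$ differentiable near $s$. Hence $\gamma_{[A,G]}\equiv0$, and likewise $\gamma_{[A,[A,G]]}\equiv0$. Taylor's formula now gives, as $s'\to s$,
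\[
0=\gamma_G(s')-\gamma_G(s)=(s'-s)\gamma_{[A_0,G]}(s)+o(|s'-s|)+O(|\omega_{s'}-\omega_s|^3).
\]
So $\gamma_{[A_0,G]}\equiv0$ as well. Thus $\gamma_A\equiv0$ implies $\pi G(\mathbf x_t)=0$ for all $G\in\cG$.

Apply this with $\pi=c\cdot\nabla F(\ell_t)$, $c\in\R^n$. If the vectors $GF(\mathbf x_t)$ span $\R^n$, it follows that the derivative of $\omega\mapsto F(\mathbf x_t(\omega))$ is surjective. It is then already surjective on the span of some $n$ independent elements $k_1,\dots,k_n$ of a fixed countable dense set of $C^1$ paths. For each such choice, write
\[
B-B_{t_0}=\sum_{i=1}^n\xi_ik_i+B^\perp,
\]
where $\xi$ is a nondegenerate Gaussian vector independent of $B^\perp$. Given $B^\perp$, the variable $F(\ell_t)$ is a $C^1$ function of $\xi\in\R^n$. By the inverse function theorem, the points at which its Jacobian is nonzero and its value lies in $\mathcal N$ form a null set. Summing over the countably many choices completes the proof.
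\end{proof}

\end{document}
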